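# Zero-Sum Games in Muon's Geometry: Momentum-Guided Probes and the Failure of the $1/T$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth convex minimization over a spectral-norm ball, the geometry of Muon, takes $O(1/\varepsilon)$ gradients in any dimension. So do smooth convex–concave games over Euclidean balls. We show that this rate fails when the two settings are combined. Games over two spectral-norm balls, or two cubes, require $\tilde\Omega(\varepsilon^{-2})$ first-order queries, even for randomized algorithms. If one player is Euclidean, $\tilde\Omega(\varepsilon^{-3/2})$ queries are still required. To our knowledge, the best earlier lower bound in both cases was of order $1/\varepsilon$. We also give a deterministic method, MoProbe, which evaluates gradients at points displaced along an orthogonalized momentum. It uses $\tilde O(\varepsilon^{-4})$ and $\tilde O(\varepsilon^{-7/4})$ queries in the two cases, with polylogarithmic dependence on the dimension.

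## 1 Introduction

Two parts of optimization theory arrive at the same rate. The first studies smooth convex–concave games, the basic model of adversarial and robust learning. Mirror-prox solves them with $O(1/\varepsilon)$ gradients when both players have strongly convex regularizers of bounded range [1]. The second measures weight matrices in the operator norm, as Muon does [2, 3]. There, conditional gradient minimizes a smooth convex function with $O(1/\varepsilon)$ gradients, which is optimal up to a logarithm [4].

Neither result gives a dimension-free rate for games in the operator norm. A function that is 1-strongly convex in this norm has range $\Omega(r)$ on the unit ball of $r\times r$ matrices, so mirror-prox pays a polynomial factor in the dimension. Conditional gradient does not apply directly, because maximizing over the opponent destroys smoothness. Yet the known lower bounds stop at order $1/\varepsilon$ [4, 5], and for bilinear box–simplex games the same regularizer obstacle can be bypassed [6]. This leaves a question open.

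> **Can smooth convex–concave games in the spectral or $\ell_\infty$ norm be solved with $\tilde O(1/\varepsilon)$ gradients?**

They cannot, even if one player is Euclidean. They can, however, be solved with polynomially many gradients and only polylogarithmic dependence on the dimension.

Our setting is suggested by MoMuSAM, by Zhai, Yan and Zhang [7], which pairs Muon with a min–max objective. They displace the query point along the normalized momentum, because an aggregate of gradients is a more stable probe than a single gradient. Our algorithm's probes resemble theirs. In our analysis, perturbing along the polar factor of a *signed* momentum shows that, near equilibrium, one player's gradients inherit the cancellations in the other player's moves. In the main step of the lower bound, the entropy of an exponential moving average makes the hard instance convex.

Our contributions are as follows.

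- We prove lower bounds of $\tilde\Omega(\varepsilon^{-2})$ for two spectral players and $\tilde\Omega(\varepsilon^{-3/2})$ against a Euclidean adversary. Both hold with cubes in place of spectral balls.
- We prove upper bounds of $\tilde O(\varepsilon^{-4})$ and $\tilde O(\varepsilon^{-7/4})$ for the same two problems.
- We prove a stability inequality for signed momenta that holds for arbitrary smooth coupling between the players.

The upper and lower exponents do not match. We settle the question above, but not the exact complexity.

## 2 Preliminaries

### 2.1 Problem Formulation

We consider
$$\min_{X\in\mathcal X}\max_{Y\in\mathcal Y} f(X,Y),$$
where $\mathcal X\subset\mathbb R^{d_1\times d_2}$ and $\mathcal Y\subset\mathbb R^{d_3\times d_4}$ are known convex compact subsets of the unit operator-norm balls. Diagonal matrices give cubes. We call the adversary *Euclidean* if $d_4=1$. After vectorization, this covers Frobenius balls.

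**Notation.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, and $d=\max\{d_1+d_2,d_3+d_4\}$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(dL/\varepsilon)$, where $0<\varepsilon\le L$.

**Assumption 2.1 (Smooth convex–concave payoff).** On the whole space, $f$ is differentiable, convex in $X$ and concave in $Y$. For $\nabla\in\{\nabla_X,\nabla_Y\}$,
$$\|\nabla f(X,Y)-\nabla f(X',Y')\|_*\le L\big(\|X-X'\|+\|Y-Y'\|\big).$$

**Definition 2.2 (Duality gap).** Let $P(X)=\max_{Y\in\mathcal Y}f(X,Y)$, and let $\mathrm{Gap}(X,Y)=P(X)-\min_{X'\in\mathcal X}f(X',Y)$.

A query at a point of $\mathcal X\times\mathcal Y$ returns the value and gradient of $f$. We count only queries.

### 2.2 Softened Momentum Orthogonalization

Muon's direction $-\mathrm{Polar}(M)$ minimizes $\langle M,S\rangle$ over the unit ball. We soften it with a *metric*, meaning a pair of positive definite matrices $(A_t,B_t)$:
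$$\|Z\|_t^2=\mathrm{tr}(Z^\top A_tZ)+\mathrm{tr}(ZB_tZ^\top),\qquad \Pi_t(M)=\arg\min_{S\in\mathcal X}\ \langle M,S\rangle+\tfrac12\|S\|_t^2 .$$
The *size* of the metric is $a_t=\mathrm{tr}A_t+\mathrm{tr}B_t$. Initially, both matrices are the same multiple of the identity. To *grow* the metric along $\Delta_t$ is to set
$$A_t^2=A_{t-1}\big(I+\tfrac14\Delta_t\Delta_t^\top\big)A_{t-1},\qquad B_t^2=B_{t-1}\big(I+\tfrac14\Delta_t^\top\Delta_t\big)B_{t-1}.$$

## 3 Algorithm Design

### 3.1 Momentum-Guided Probing: MoProbe

**Step 1: a local game.** Each stage fixes an anchor $W$ and confines the minimizer to $(1-\rho)W+\rho\mathcal X$. The adversary keeps all of $\mathcal Y$.

**Step 2: a probe from the momentum.** The displacement from $W$ is computed from the gradients already collected in the stage. The next gradient is taken at the displaced point.

**Step 3: a learned metric.** The metric grows along the correction that the new gradient would have made to the probe.

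> **Algorithm 1 (MoProbe).** Choose $W_0\in\mathcal X$ and $V_0\in\mathcal Y$. For $k=1,\dots,K$:
>
> 1. Set $\rho=2/(k+1)$, $\delta=L\rho^2$ and $W=W_{k-1}$. Take $n$ and $Y_0$ from Section 3.2.
> 2. Start a metric of size $L\rho n$. Set $M_0=0$ and $G_0=\nabla_Xf(W,Y_0)$.
> 3. For $t=1,\dots,n$:
>    - set $S_t=\Pi_{t-1}(M_{t-1}+G_{t-1})$ and $X_t=W+\rho(S_t-W)$;
>    - compute the adversary's reply $Y_t$;
>    - set $G_t=\nabla_Xf(X_t,Y_t)$ and $M_t=M_{t-1}+G_t$;
>    - grow the metric along $\Delta_t=S_t-\Pi_{t-1}(M_t)$.
> 4. Set $W_k=\bar X$ and $V_k=(1-\rho)V_{k-1}+\rho\bar Y$, where bars denote averages over $t=1,\dots,n$.
>
> Return $(W_K,V_K)$.

### 3.2 The Adversary's Reply

The reply is any $Y_t\in\mathcal Y$ satisfying
$$\max_{Y\in\mathcal Y}\langle\nabla\psi_t(Y_t),Y-Y_t\rangle\le\delta,\qquad \psi_t(Y)=f(X_t,Y)-\tfrac12|Y-Y_{t-1}|_{t-1}^2. \tag{1}$$

**Spectral adversary.** Take $n=\lceil1/\rho\rceil$ and any $Y_0\in\mathcal Y$. The norms $|\cdot|_t$ come from a second metric, which starts each stage with size $L\rho$ and grows along $Y_t-Y_{t-1}$. Conditional gradient finds $Y_t$.

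**Euclidean adversary.** First replace $f$ by $f-\frac\varepsilon2\|Y\|^2$ and $L$ by $2L$. Take $n=\lceil\sqrt{24L/\varepsilon}\rceil$ and $|Z|_t^2=(L/n)\|Z\|^2$. Let $Y_0$ maximize $f(W,\cdot)$ to within $\delta$. Accelerated gradient ascent finds $Y_0$ and each $Y_t$.

| Adversary | Earlier lower bound | Our lower bound | Our upper bound | Earlier upper bound |
|---|---|---|---|---|
| Spectral | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ | $d\,\varepsilon^{-1}$ |
| Euclidean | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-7/4}$ | $\min\{\sqrt d\,\varepsilon^{-1},\ \varepsilon^{-5/2}\}$ |

*Table 1. Query complexity for $L=1$, up to logarithms. The earlier bounds are explained in Appendix A.*

## 4 Theoretical Analysis

We state the guarantee for MoProbe, the lower bounds, and the stability inequality behind the guarantee. The proofs are in Appendix B.

**Theorem 4.1 (Convergence of MoProbe).** Under Assumption 2.1, Algorithm 1 with a suitable $K=\tilde O(L/\varepsilon)$ returns a pair with gap at most $\varepsilon$. It makes $\tilde O((L/\varepsilon)^4)$ queries in general, and $\tilde O((L/\varepsilon)^{7/4})$ queries against a Euclidean adversary.

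**Theorem 4.2 (Failure of the $1/T$ rate).** There is an absolute constant $c>0$ with the following property. For every $T\ge2$ and $L>0$, there are dimensions $d\le T^{O(1)}$ and distributions over payoffs satisfying Assumption 2.1 on which the output of any randomized $T$-query algorithm obeys, with probability at least $0.9$:

(i) $\displaystyle\mathrm{Gap}\ge \frac{cL}{T^{1/2}\log^6T}$, where $\mathcal X$ and $\mathcal Y$ are unit spectral balls;

(ii) $\displaystyle\mathrm{Gap}\ge \frac{cL}{T^{2/3}\log^6T}$, where $\mathcal X$ is a unit spectral ball and $\mathcal Y$ is a unit Euclidean ball.

Both statements also hold with cubes in place of spectral balls.

**Remark 4.3 (What is excluded).** The dimension is polynomial in $T$. Theorem 4.2 therefore excludes every bound of the form $d^{o(1)}(L/\varepsilon)^{1+o(1)}$. It applies to algorithms with unlimited computation, including arbitrary projections and preconditioners.

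**Theorem 4.4 (Stability of signed momenta).** Let Assumption 2.1 hold. Take any points $(X_t,Y_t)_{t=1}^n$ with averages $(\bar X,\bar Y)$, and put $G_t=\nabla_Xf(X_t,Y_t)$. Suppose $E\ge0$ and
$$\sum_t\big[f(X_t,\bar Y)-f(X_t,Y_t)+\langle G_t,X_t-\bar X\rangle\big]\le E.$$
Then, for all $c_t\in[-1,1]$ with $\sum_tc_t=0$,
$$\Big\|\sum_tc_tG_t\Big\|_*\le\sqrt{2LnE}+L\Big\|\sum_tc_tY_t\Big\| .$$

**Remark 4.5 (Why the game is localized).** For a bilinear payoff the first term on the right is unnecessary. In general, it charges the nonlinearity to the players' regret $E$. Restricting one player to radius $\rho$ makes this charge small enough to absorb.

## 5 Conclusion

Smooth zero-sum games in Muon's geometry are polynomially harder than minimization in that geometry, and polynomially harder than Euclidean games. Momentum-guided probes still solve them with polylogarithmic dimension dependence. The optimal exponent of $1/\varepsilon$ lies in $[2,4]$ for two spectral players and in $[3/2,7/4]$ against a Euclidean adversary. Its exact value remains open.

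## References

[1] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.

[2] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.

[3] T. Pethick et al. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529.

[4] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

[5] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.

[6] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.

[7] Z. Zhai, W. Yan and Y.-J. A. Zhang. Sharpness-aware Muon: Matrix-aware optimization with momentum-guided perturbations. arXiv:2610.37225.

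[8] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.

[9] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.

[10] T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

[11] H. Shugart and J. Altschuler. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052.

[12] M. Becker, F. Altrock and B. Risse. Momentum-SAM: Sharpness aware minimization without computational overhead. arXiv:2401.12033.

[13] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.

[14] N. Doikov and Y. Nesterov. Affine-invariant contracting-point methods for convex optimization. *Math. Program.*, 2023.

[15] A. Ene, H. Nguyen and A. Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. *AAAI*, 2021.

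[16] S. Xie, T. Wang, B. Wu and Z. Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584.

[17] Y. Wang and J. Li. Improved algorithms for convex-concave minimax optimization. *NeurIPS*, 2020.

[18] J. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. *High Dimensional Probability VII*, 2016.

[19] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

[20] Y. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 2013.

## A Related Works

**Oracle complexity beyond Euclidean geometry.** The closest work is by Guzmán and Nemirovski [4], who prove the $\tilde\Omega(1/\varepsilon)$ bound for minimization over cubes and spectral balls. Ouyang and Xu [5] prove $\Omega(1/\varepsilon)$ for Euclidean bilinear games. Our instances start from the tilted, smoothed maximum of [4], and hide its directions at random in the standard way [9]. The regularizer of Lemma B.3 and its coupling to a second player are what lengthen the chain. Loginov et al. [10] treat mismatched geometries, including saddle problems over $\ell_1$ balls. Shugart and Altschuler [11] show that treating the players asymmetrically gains a constant factor on Euclidean quadratics.

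The dimension-dependent entries of Table 1 come from mirror-prox [1] with suitably weighted Frobenius regularizers. The entry $\varepsilon^{-5/2}$ comes from smoothing the maximum, taking $\varepsilon^{-2}$ conditional gradient steps [8], and solving each inner problem by acceleration. Sherman's method [6] needs bilinear coupling and access to the matrix entries.

**Momentum probes and adaptive metrics.** Perturbation along momentum appears in Momentum-SAM [12] and is developed for Muon in [7]. Our algorithm uses the descent sign and an operator-norm normalization. The hint $G_{t-1}$ is the usual device of optimistic learning [13], and the stages form a contracting-point scheme [14]. The growth rule is a two-sided matrix version of the diagonal rule in [15]. Xie et al. [16] prove a matrix inequality of the kind used in Lemma B.1(iii), and we give a short proof of the version we need. Trading proximal rounds against accelerated inner solves follows [17].

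## B Proof

### B.1 Useful lemmas

We use three published facts.

- **(F1)** For symmetric $d\times d$ matrices $H_t$ and independent uniform signs $\omega_t$, we have $\mathbb E\|\sum\omega_tH_t\|^2\le(1+2\lceil\log d\rceil)\|\sum H_t^2\|$ [18].
- **(F2)** Let $\psi$ be concave and $O(L)$-smooth in some norm, on a convex compact set of diameter at most $2$. For $\delta\le L$, conditional gradient attains the inequality in (1) with $O(L/\delta)$ gradients [19].
- **(F3)** If the norm is Euclidean and $\psi$ is also $\beta$-strongly concave, accelerated projected gradient, followed by one projected gradient step, does so with $O\big(\sqrt{L/\beta}\,\log\frac{2L^2}{\beta\delta}\big)$ gradients [20].

**Lemma B.1 (Growth of the metric).** Grow a metric along $\Delta_1,\dots,\Delta_n$, where $\|\Delta_t\|\le2$. Then:

(i) $\|Z\|_0^2\le a_0\|Z\|^2$ and $0\le\|Z\|_t^2-\|Z\|_{t-1}^2\le(a_t-a_{t-1})\|Z\|^2$;

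(ii) $a_t-a_{t-1}\le\frac18\|\Delta_t\|_{t-1}^2$;

(iii) $\big(\mathbb E\|\sum\omega_t\Delta_t\|^2\big)^{1/2}\le2\sqrt{1+2\lceil\log d\rceil}\,\big(2+\log(da_n/a_0)\big)$.

*Proof.* The square root is operator monotone, so $A_t\succeq A_{t-1}$ and $B_t\succeq B_{t-1}$. This gives (i). Part (ii) follows from the concavity inequality $\mathrm{tr}(A^2+D)^{1/2}\le\mathrm{tr}A+\frac12\mathrm{tr}(A^{-1}D)$.

For (iii), write $A_0=\alpha I$, so that $\alpha\ge a_0/d$. Let $D_t=A_t^2-A_{t-1}^2$ and $Q_t=(A_t^2+\lambda^2I)^{-1}$. Since $D_t\preceq A_{t-1}^2$, the matrix $U=Q_{t-1}^{1/2}D_tQ_{t-1}^{1/2}$ lies between $0$ and $I$. Hence $I-(I+U)^{-1}\succeq U/2$, which says
$$Q_{t-1}D_tQ_{t-1}\preceq2(Q_{t-1}-Q_t).$$
For a unit vector $v$, we have $\frac12\|\Delta_t^\top v\|=\|D_t^{1/2}A_{t-1}^{-1}v\|$. Also $A_{t-1}^{-1}=\frac2\pi\int_0^\infty Q_{t-1}\,d\lambda$. Minkowski's inequality, telescoping and $A_n\preceq a_nI$ give
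$$\frac12\Big(\sum_t\|\Delta_t^\top v\|^2\Big)^{1/2}\le\frac{2\sqrt2}{\pi}\int_0^\infty\Big(\frac1{\alpha^2+\lambda^2}-\frac1{a_n^2+\lambda^2}\Big)^{1/2}d\lambda\le2+\log\frac{a_n}\alpha .$$
The last step bounds the integrand by $\min\{1/\alpha,1/\lambda,a_n/\lambda^2\}$. This controls $\|\sum\Delta_t\Delta_t^\top\|$, and the same argument with $B_t$ controls $\|\sum\Delta_t^\top\Delta_t\|$. Apply (F1) to the symmetric dilations of the $\Delta_t$. ∎

### B.2 Proof of Theorem 4.4

Let $\bar G=\nabla_Xf(\bar X,\bar Y)$ and $H(U)=\nabla_Yf(\bar X+U,\bar Y)$. For any $U$, convexity gives
$$f(\bar X+U,Y_t)\ge f(X_t,Y_t)+\langle G_t,\bar X+U-X_t\rangle .$$
Concavity and smoothness give
$$f(\bar X+U,Y_t)\le f(\bar X,\bar Y)+\langle\bar G,U\rangle+\tfrac L2\|U\|^2+\langle H(U),Y_t-\bar Y\rangle .$$
Therefore
$$\langle G_t-\bar G,U\rangle\le e_t+\tfrac L2\|U\|^2+\langle H(U),Y_t-\bar Y\rangle,$$
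where $e_t=f(\bar X,\bar Y)-f(X_t,Y_t)+\langle G_t,X_t-\bar X\rangle$. By Jensen's inequality, $\sum e_t\le E$.

Take this inequality at $U$ with weight $(1+c_t)/2$ and at $-U$ with weight $(1-c_t)/2$, and sum over $t$. Since $\sum c_t=0$ and $\sum(Y_t-\bar Y)=0$,
$$\Big\langle\sum c_tG_t,U\Big\rangle\le E+\frac{nL}2\|U\|^2+\frac12\Big\langle H(U)-H(-U),\sum c_tY_t\Big\rangle .$$
The last term is at most $L\|U\|\,\|\sum c_tY_t\|$. Choose the momentum-guided perturbation $U=r\,\mathrm{Polar}(\sum c_tG_t)$, divide by $r$, and take the infimum over $r>0$. ∎

### B.3 Theoretical Analysis for Algorithm 1

Fix a stage, and let $Y^+$ maximize $f(\bar X,\cdot)$. Define
$$R_X=\max_{S\in\mathcal X}\sum_t\langle G_t,S_t-S\rangle,\qquad \kappa_Y^2=\mathbb E\Big\|\sum_t\omega_t(Y_t-Y_{t-1})\Big\|^2,$$
$$\kappa=2\sqrt{1+2\lceil\log d\rceil}\,\big(2+\log(12d/\rho)\big).$$
Let $R_Y$ be any upper bound on $\sum_t[f(X_t,Y)-f(X_t,Y_t)]$ valid for both $Y=\bar Y$ and $Y=Y^+$. Put $E=\rho R_X+R_Y$.

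**Lemma B.2 (One stage).** For any replies $Y_t\in\mathcal Y$ and every $S\in\mathcal X$,
$$P(\bar X)\le f\big((1-\rho)W+\rho S,\bar Y\big)+E/n. \tag{2}$$
Moreover,
$$0\le E\le2R_Y+12L\rho^2\kappa^2n+4L\rho\kappa\kappa_Y. \tag{3}$$

*Proof.* By convexity,
$$nP(\bar X)\le\sum_t f(X_t,Y_t)+R_Y\le\sum_t f\big((1-\rho)W+\rho S,Y_t\big)+E .$$
Concavity gives (2), and taking $S=\bar S$ shows that $E\ge0$.

Let $\Phi_t=\min_{S\in\mathcal X}\{\langle M_t,S\rangle+\frac12\|S\|_t^2\}$ and $\hat S_t=\Pi_{t-1}(M_t)$. The metric increases, and the objective defining $S_t$ grows quadratically away from $S_t$. Hence
$$\Phi_t\ge\langle M_t,\hat S_t\rangle+\tfrac12\|\hat S_t\|_{t-1}^2\ge\Phi_{t-1}+\langle G_t,S_t\rangle-\langle G_t-G_{t-1},\Delta_t\rangle+\tfrac12\|\Delta_t\|_{t-1}^2 .$$
Sum this, using $\Phi_0\ge0$, $\Phi_n\le\langle M_n,S\rangle+a_n/2$ and Lemma B.1(ii). We obtain
$$R_X\le\frac{a_0}2+\Gamma,\qquad\Gamma=\sum_t\langle G_t-G_{t-1},\Delta_t\rangle. \tag{4}$$

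Adding the optimality conditions for $S_t$ and $\hat S_t$ gives
$$\|\Delta_t\|_{t-1}^2\le\langle G_t-G_{t-1},\Delta_t\rangle\le8L. \tag{5}$$
Thus $a_n\le a_0+Ln\le 2a_0/\rho$, and Lemma B.1(iii) gives $\mathbb E\|\sum\omega_t\Delta_t\|^2\le\kappa^2$. By Jensen's inequality, deleting terms from a sum with random signs cannot increase its second moment.

The first term of $\Gamma$ is therefore at most $2L(2\rho+\kappa_Y)$. The remaining terms add up to
$$\mathbb E\Big\langle\sum_{t\ge2}\omega_t(G_t-G_{t-1}),\ \sum_{t\ge2}\omega_t\Delta_t\Big\rangle .$$
The left factor combines $G_1,\dots,G_n$ with coefficients in $[-2,2]$ that sum to zero. The hypothesis of Theorem 4.4 holds with our $E$, since $X_t-\bar X=\rho(S_t-\bar S)$. That theorem and Cauchy–Schwarz bound the expectation by $\kappa(2\sqrt{2LnE}+L\kappa_Y)$. As $\kappa\ge2$,
$$\rho R_X\le\tfrac12L\rho^2n+4L\rho^2+2\rho\kappa\sqrt{2LnE}+2L\rho\kappa\kappa_Y\le\tfrac12E+6L\rho^2\kappa^2n+2L\rho\kappa\kappa_Y .$$
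Add $R_Y$ and rearrange to get (3). ∎

**Proof of Theorem 4.1.** We show in both cases that, for all $S\in\mathcal X$,
$$P(\bar X)\le(1-\rho)P(W)+\rho f(S,\bar Y)+23L\rho^2\kappa^2. \tag{6}$$
Condition (1) and concavity give, for all $Y\in\mathcal Y$,
$$f(X_t,Y)-f(X_t,Y_t)\le\delta+\tfrac12\big(|Y-Y_{t-1}|_{t-1}^2-|Y-Y_t|_{t-1}^2-|Y_t-Y_{t-1}|_{t-1}^2\big). \tag{7}$$

*Spectral adversary.* Here $1\le\rho n\le2$. Let $a'_t$ be the size of the adversary's metric. By (7) and Lemma B.1(i)–(ii), the adversary's regret over the first $t$ rounds is at most
$$t\delta+2a'_t-4(a'_t-a'_0)=t\delta+4a'_0-2a'_t .$$
By (4) and (5), $\rho R_X\le17L$ on the same prefix. The proof that $E\ge0$ applies to every prefix, so $2a'_t\le17L+2L+4L$. Hence $a'_t\le12L$ throughout the stage.

Lemma B.1(iii) now gives $\kappa_Y\le\kappa$, and we may take $R_Y=n\delta+2L\rho\le3L\rho^2n$. Then (3) gives $E/n\le18L\rho^2\kappa^2$, and (2) gives (6). Each $\psi_t$ is $13L$-smooth, so by (F2) the stage makes $O(n\rho^{-2})=O(\rho^{-3})$ queries.

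*Euclidean adversary.* The modified $f$ is $\varepsilon$-strongly concave in $Y$, and $\kappa_Y^2=\sum\|Y_t-Y_{t-1}\|^2$. Let $r=\max\{\|\bar Y-Y_0\|,\|Y^+-Y_0\|\}$. By (7), we may take $R_Y=n\delta+\frac L{2n}(r^2-\kappa_Y^2)$. Since $4L\rho\kappa\kappa_Y\le\frac Ln\kappa_Y^2+4L\rho^2\kappa^2n$, inequality (3) gives
$$E/n\le17L\rho^2\kappa^2+Lr^2/n^2 .$$
In the first stage $\rho=1$ and $r\le2$, so (6) follows from (2).

In later stages $\rho\le2/3$. Put $\gamma=P(W)-f(W,\bar Y)$. The points $Y_0$ and $\bar Y$ are suboptimal for $f(W,\cdot)$ by at most $\delta$ and $\gamma$. By (2) with $S=\bar S$, the point $\bar Y$ is suboptimal for $f(\bar X,\cdot)$ by at most $E/n$. Strong concavity and the triangle inequality give
$$r^2\le\frac6\varepsilon\big(\delta+\gamma+E/n\big).$$
As $n^2\ge24L/\varepsilon$, we conclude that $E/n\le23L\rho^2\kappa^2+\gamma/3$. Inequality (2) gives
$$P(\bar X)\le(1-\rho)(P(W)-\gamma)+\rho f(S,\bar Y)+E/n,$$
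and (6) follows because $1-\rho\ge1/3$. By (F3), the stage makes $\tilde O(n+n\sqrt n)=\tilde O((L/\varepsilon)^{3/4})$ queries.

*Combining the stages.* Subtract $f(S,V_k)\ge(1-\rho)f(S,V_{k-1})+\rho f(S,\bar Y)$ from (6) and maximize over $S$:
$$\mathrm{Gap}(W_k,V_k)\le(1-\rho)\,\mathrm{Gap}(W_{k-1},V_{k-1})+23L\rho^2\kappa^2 .$$
Multiplying by $k(k+1)$ and summing gives $\mathrm{Gap}(W_K,V_K)\le92L\kappa^2/(K+1)$, with $\kappa$ taken at the last stage. Some $K=\tilde O(L/\varepsilon)$ makes this at most $\varepsilon/2$. Undoing the Euclidean regularization costs at most $\varepsilon/2$ more. The total query counts are $O(K^4)$ and $\tilde O(K(L/\varepsilon)^{3/4})$. ∎

### B.4 Proof of Theorem 4.2

The gradient of our hard payoff is a vector of nonnegative masses on $N$ hidden directions. A linear tilt favors early directions. Smoothness requires a strongly convex regularizer, which spreads the mass and so reveals directions. We use the second player to hold back all but a small tail of the mass. We also design a regularizer that spreads small tails only weakly. A small tilt then suffices, and this allows a long chain.

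#### B.4.1 A regularizer built from momentum

Fix integers $C\ge2$ and $N\ge C^2$, and set
$$\mu=1-\frac1C,\qquad\tau=\frac1{NC},\qquad\ell=1+\log(1+NC),\qquad\Lambda=17\ell^4 .$$
Let $\varphi(z)=(z+\tau)\log(1+z/\tau)-z$. On $[0,1]$ we have $0\le\varphi'\le\ell$, $0\le\varphi(z)\le\ell z$ and $\varphi''(z)=1/(z+\tau)$.

For $p\in\mathbb R^N$, define its total, its tail sums and its backward momentum by
$$|p|=\sum_ip_i,\qquad s_j(p)=\sum_{i\ge j}p_i,\qquad m_j(p)=\sum_{i\ge j}\mu^{i-j}p_i .$$
Since $p_j=m_j-\mu m_{j+1}$,
$$s_j=m_j+\frac1C\sum_{i>j}m_i. \tag{8}$$
On $\mathcal D=\{p\ge0:|p|\le1\}$, define
$$R(p)=\sum_{j=1}^N\Big[\Big(s_j+\frac1C\Big)\varphi(p_j)+\frac C2\Big(p_j-\frac1C\Big)_+^2+\frac{16\ell^3}C\varphi(m_j)+\frac{4\Lambda j}Cp_j\Big].$$

**Lemma B.3.** The function $R$ is nonnegative and continuously differentiable. It has the following properties.

(i) $\langle\nabla R(p)-\nabla R(p'),p-p'\rangle\ge\|p-p'\|_1^2/(2\ell)$.

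(ii) $\partial_jR(p)=u_j(p)+v_j(p)+4\Lambda j/C$, where
$$0\le u_j\le\ell\Big(s_j+\frac1C\Big)+C\Big(p_j-\frac1C\Big)_+,\qquad0\le v_j\le\Lambda,\qquad v_{j+1}\ge v_j-\frac\Lambda C .$$

(iii) $R(ze_N)\le5.5\,z\Lambda N/C$ for $z\in[0,1]$.

*Proof.* (i) Along a segment with direction $h$, at all but finitely many points, the second derivative of $R$ is
$$\sum_jD_jh_j^2+2\sum_j\varphi'(p_j)\,h_j\,s_j(h)+16\ell^3\mathcal K,$$
where
$$D_j=\frac{s_j(p)+1/C}{p_j+\tau}+C\,\mathbf 1[p_j>1/C],\qquad\mathcal K=\frac1C\sum_j\frac{m_j(h)^2}{m_j(p)+\tau}.$$

We need two bounds on $1/D_j$. First, $\frac{p_j}{s_j+1/C}\le\log\frac{s_j+1/C}{s_{j+1}+1/C}$, so
$$\sum_j\frac1{D_j}\le\log(1+C)+N\tau C\le\ell .$$
Second, $1/D_j\le2/(C(m_j(p)+\tau))$. If $p_j\le1/C$, this holds because $p_j+\tau\le2/C$ and $s_j+1/C\ge m_j+\tau$. Otherwise it holds because $D_j\ge C$ and $m_j+\tau\le2$.

Since $\sum_j(m_j(p)+\tau)\le2C$, Cauchy–Schwarz gives $\big(\frac1C\sum_j|m_j(h)|\big)^2\le2\mathcal K$. By (8), $s_j(h)^2\le2m_j(h)^2+4\mathcal K$. The two bounds then yield
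$$\sum_j\frac{s_j(h)^2}{D_j}\le4\mathcal K+4\ell\mathcal K\le8\ell\mathcal K .$$
The cross term in the second derivative is therefore at most
$$\frac12\sum_jD_jh_j^2+2\ell^2\sum_j\frac{s_j(h)^2}{D_j}\le\frac12\sum_jD_jh_j^2+16\ell^3\mathcal K$$
in absolute value. So the second derivative is at least $\frac12\sum D_jh_j^2\ge\|h\|_1^2/(2\ell)$. Integrating proves (i).

(ii) Take
$$u_j=\Big(s_j+\frac1C\Big)\varphi'(p_j)+C\Big(p_j-\frac1C\Big)_+,\qquad v_j=\sum_{i\le j}\varphi(p_i)+\frac{16\ell^3}C\sum_{i\le j}\mu^{j-i}\varphi'(m_i).$$
The first term of $v_j$ is nondecreasing in $j$ and at most $\ell$. The second lies in $[0,16\ell^4]$, and its value at $j+1$ is at least $\mu$ times its value at $j$.

(iii) We have $R(0)=0$, and (ii) gives $\partial_NR\le2\Lambda+C+4\Lambda N/C\le5.5\Lambda N/C$. ∎

#### B.4.2 Two chains

Set $\theta=1/(100C^4)$ and $w=2+\lceil2\log_2C\rceil$. Call a pair $(x,y)\in[-1,1]^N\times[-1,1]^N$ *$k$-quiet* if $|x_j|,|y_j|\le\theta$ for all $j>k$.

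**The chain for two spectral players.** Let $N=C^2$ and $Z=96\Lambda C$. Put $\xi_j=Z(1+2x_j)/4$ and $\zeta_j=Z(1+2y_j)/4$, and define
$$g(p,q)=R(p)-R(q)+Z\Big[\tfrac12|p|^2-\tfrac12|q|^2+\sum_jp_j\big(|q|-2s_j(q)\big)\Big],$$
$$F(x,y)=\max_{p\in\mathcal D}\min_{q\in\mathcal D}\ \langle p,\xi\rangle-\langle q,\zeta\rangle-g(p,q).$$

**Lemma B.4.** The function $F$ is convex–concave and $(\ell Z^2/2)$-smooth in the $\ell_\infty$ norms. At a $k$-quiet point, the saddle point $(p,q)$ is supported on indices at most $k+w$. Every $(N-1)$-quiet point has gap at least $Z/64$ on the two cubes.

*Proof.* The function $g$ is strictly convex–concave, so the saddle point is unique. The maximum and minimum commute, so $F$ is convex–concave. Its partial subgradient in $x$ and supergradient in $y$ are $Zp/2$ and $-Zq/2$.

Add the optimality conditions at two inputs. The bilinear terms cancel, and Lemma B.3(i) gives
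$$\|\Delta p\|_1^2+\|\Delta q\|_1^2\le2\ell\big(\|\Delta p\|_1\|\Delta\xi\|_\infty+\|\Delta q\|_1\|\Delta\zeta\|_\infty\big).$$
This proves differentiability and the stated smoothness.

*Support.* The marginal costs of $p_j$ and $q_j$ are
$$\partial_{p_j}g=\partial_jR(p)+Z\big(|p|+|q|-2s_j(q)\big),\qquad-\partial_{q_j}g=\partial_jR(q)+Z\big(|p|+|q|-2s_{j+1}(p)\big).$$
Order the coordinates as $p_1,q_1,p_2,q_2,\dots$, and suppose the last nonzero one has index $J>k$. Write $v_J^*$ for its term $v_J$ in Lemma B.3(ii).

This coordinate can be decreased, so its cost is at most its input $\xi_J$ or $\zeta_J$. The subtracted tail sum in its cost is zero. With $\nu=Z\theta/2\le\Lambda/(2C)$, we get
$$v_J^*+4\Lambda J/C+Z(|p|+|q|)\le Z/4+\nu .$$
In particular $|p|+|q|<1$. Every coordinate can therefore be increased, so every cost with index $j>k$ is at least $Z/4-\nu$. Subtracting, for $k<j\le J$,
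$$2Zs_j(q)+v_J^*+4\Lambda(J-j)/C\le u_j(p)+v_j(p)+2\nu, \tag{9}$$
$$2Zs_{j+1}(p)+v_J^*+4\Lambda(J-j)/C\le u_j(q)+v_j(q)+2\nu. \tag{10}$$

Let $\Sigma_j=s_j(p)+s_j(q)$. Adding (9) and (10) gives $2Z\Sigma_{j+1}\le C\Sigma_j+6\Lambda$, and hence $\Sigma_{j+1}\le\Sigma_j/2+1/(4C)$.

Suppose that $J>j:=k+w$. Iterating from $\Sigma_{k+1}\le1$ gives $\Sigma_j\le1/C$, so $u_j(p)$ and $u_j(q)$ are at most $\Lambda/C$. Use (9) if the last nonzero coordinate belongs to $p$, and (10) otherwise. Since $v_J-v_j\ge-\Lambda(J-j)/C$, we obtain $3\Lambda(J-j)/C\le2\Lambda/C$. This is a contradiction.

*Gap.* Choosing $q=0$ shows that $F(-\mathbf 1,y)\le0$. To bound $F(x,-\mathbf 1)$, choose $p=e_N/4$. The terms involving $q$ then have a nonnegative sum, because $Z|q|/4$ dominates the bilinear term. Thus
$$F(x,-\mathbf 1)\ge\frac{Z/4-\nu}4-\frac Z{32}-R(e_N/4)\ge\frac Z{32}-\frac{6\Lambda C}4=\frac Z{64}.\qquad∎$$

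**The chain for a Euclidean adversary.** Let $N=C^3$, $Z=12\Lambda C^2$ and $\beta=2\Lambda C$. Given orthonormal vectors $o_1,\dots,o_N$ in the adversary's space, put $y_j=\langle o_j,Y\rangle$ and define
$$F(x,Y)=\max_{p\ge0,\ |p|=1}\ Z\langle p,x\rangle-R(p)-\frac\beta2\Big\|\sqrt N\,Y-\sum_js_j(p)\,o_j\Big\|^2 .$$

**Lemma B.5.** This $F$ is convex–concave and $4\ell Z^2$-smooth for the $\ell_\infty$ norm on $x$ and the Euclidean norm on $Y$. At a $k$-quiet point, the maximizer $p$ is supported on indices at most $k+w$. Every feasible $(N-1)$-quiet point has gap at least $Z/2$ on the cube and the unit ball.

*Proof.* The maximand is affine in $x$ and jointly concave in $(p,Y)$, so $F$ is convex–concave. The maximizer is unique, so
$$\nabla_xF=Zp,\qquad\nabla_YF=\beta\sqrt N\sum_js_j(p)\,o_j-\beta NY .$$
The optimality conditions at two inputs, Lemma B.3(i) and Cauchy–Schwarz give
$$\frac{\|\Delta p\|_1^2}{2\ell}+\beta\sum_js_j(\Delta p)^2\le2\ell Z^2\|\Delta x\|_\infty^2+\beta N\|\Delta Y\|^2 .$$
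The smoothness bound follows because $\beta N\le2\ell Z^2$.

*Support.* The vector $p$ is supported on minimizers of
$$c_j=\partial_jR(p)+\beta\sum_{i\le j}\big(s_i-\sqrt Ny_i\big)-Zx_j .$$
We have $u_{j-1}\le\Lambda/C+\Lambda Cs_{j-1}$ and $(2Z+\beta\sqrt N)\theta\le\Lambda/C$. For $j\ge k+2$, Lemma B.3(ii) therefore gives
$$c_j-c_{j-1}\ge\Lambda/C+\Lambda C(2s_j-s_{j-1}).$$
So $p_j>0$ implies $s_{j-1}\ge2s_j+C^{-2}$, and in particular $p_{j-1}>0$. If $J\ge k+2$ is the last index in the support, it follows that $1\ge s_{k+1}\ge2^{J-k-2}C^{-2}$. Hence $J\le k+w$.

*Gap.* We have $F(-\mathbf 1,Y)\le-Z$. For the unit vector $Y'=N^{-1/2}\sum_jo_j$, choosing $p=e_N$ gives $F(x,Y')\ge-Z\theta-R(e_N)\ge-Z/2$. ∎

#### B.4.3 Hiding the directions

For either chain, choose the least $C\ge2$ with $N>Tw$. Put $b=\lceil2\theta^{-2}\log(40N^2)\rceil$, and draw independent uniform vectors $\sigma_j,\sigma_j'\in\{\pm1\}^b$ for $j\le N$.

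Split the diagonal of an $Nb\times Nb$ matrix $X$ into $N$ blocks $X^{(j)}\in\mathbb R^b$, and set $x_j=\langle\sigma_j,X^{(j)}\rangle/b$. For a spectral adversary, define $y_j$ in the same way using $\sigma_j'$. For a Euclidean adversary, let $o_j\in\mathbb R^{Nb}$ equal $\sigma'_j/\sqrt b$ on block $j$ and zero elsewhere.

Let $f$ be $F$ composed with these maps. The map $X\mapsto x$ sends the unit ball onto the cube, and so does its restriction to diagonal matrices. Thus $f$ inherits the smoothness and gap bounds of $F$, on spectral balls and on cubes alike.

Fix the algorithm's internal randomness. Let $f_t$ be the same payoff with the masses restricted to indices at most $tw$. It depends only on the signs with those indices. Consider the run in which query $t$ is answered using $f_t$, and regard the output as query $T+1$.

In this run, query $t$ is independent of the signs with index $j>(t-1)w$. By Hoeffding's inequality, each corresponding $|x_j|$ or $|y_j|$ exceeds $\theta$ with probability at most $2e^{-b\theta^2/2}$. There are at most $2N^2$ such events. Hence, with probability at least $0.9$, query $t$ is $(t-1)w$-quiet for every $t\le T+1$.

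On this event, Lemmas B.4 and B.5 show that the unique optimal masses for $f$ at query $t$ are feasible for $f_t$. So $f$ and $f_t$ have the same value and gradient there. By induction, the run coincides with the true run on $f$. Its output is $(N-1)$-quiet, so in both cases the ratio of the gap to the smoothness constant is at least $1/(32\ell Z)$.

Finally, $w$ and $\ell$ are $O(\log T)$, and $Nb=T^{O(1)}$.

- In the first chain, $Z=O(\ell^4C)$ and $C=O((T\log T)^{1/2})$.
- In the second chain, $Z=O(\ell^4C^2)$ and $C^2=O((T\log T)^{2/3})$.

Rescaling $f$ to have smoothness constant $L$ proves (i) and (ii). ∎
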